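\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\LM}{\mathbf{LM}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\sv}{\mathsf v}
\newcommand{\sk}{\mathsf c}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\fin}{\null\hfill$\Box$\par\medskip}

\title{Lagrange multiplier tests for Log-GARCH models with many lags:\\ exact range of validity and optimal power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymmetric Log-GARCH model can be checked by a Lagrange multiplier (LM) test against the addition of $\ell$ lags of EGARCH type. The existing theory of this test treats $\ell$ as fixed. We prove that, for a sample of size $n$, the $\chi^2_{2\ell}$ approximation holds uniformly over $\ell\le\bar\ell_n$ if and only if $\bar\ell_n=o(n^{2/3})$. No moment of the noise beyond the fourth is required. The threshold comes from an explicit negative bias of order $\ell^2/n$. For Gaussian noise and any diverging $\ell=o(n^{2/3})$, the test maximizes a weighted average local power among all tests. We also correct the limit law previously stated for fixed $\ell$.
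\end{abstract}

Log-GARCH and EGARCH models both describe the logarithm of the volatility, and both allow for leverage. To discriminate between them, Francq, Wintenberger and Zako\"ian (2018), hereafter FWZ,\footnote{All references to FWZ are to the version arXiv:1601.05560.} consider the model
\begin{equation}\label{model}
\left\{\begin{array}{rcl}
\epsilon_t&=&\sigma_t\eta_t,\\
\log\sigma_t^2&=&\omega+\sum_{i=1}^q\omega_{i-}1_{\{\epsilon_{t-i}<0\}}+\sum_{j=1}^p\beta_j\log\sigma_{t-j}^2+\sum_{k=1}^{\ell}\gamma_k'v_{t-k}\\
&&+\sum_{i=1}^q\left(\alpha_{i+}1_{\{\epsilon_{t-i}>0\}}+\alpha_{i-}1_{\{\epsilon_{t-i}<0\}}\right)\log\epsilon_{t-i}^2,
\end{array}\right.
\end{equation}
where $(\eta_t)$ is iid, $E\eta_t^2=1$, $v_t=(\eta_t^+,\eta_t^-)'$ and $x^\pm=\max(\pm x,0)$. Under
$$H_0:\ \gamma_1=\dots=\gamma_\ell=0$$
this is their AS-Log-GARCH model, which extends that of Francq, Wintenberger and Zako\"ian (2013). Their Theorem 3.1 concerns the null distribution of an LM statistic for fixed $\ell$. A practitioner who does not know at which lags the model fails needs to know how large $\ell$ may be, and what power is left when $\ell$ is large. We answer both questions.

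Tests of a growing number of restrictions were studied for independent data by de Jong and Bierens (1994) and Hong and White (1995). For time series, the closest work is Gupta and Seo (2023). They allow martingale difference errors, and in autoregressions they require $\ell^3/n\to0$. Hong (1996) allows $o(n)$ lags in a sum of squared autocorrelations, which involves no matrix inversion. The LM statistic inverts a large random matrix that is correlated with the score. Mikusheva and S{\o}lvsten (2023) show that such a correlation biases least squares estimators. Necessary and sufficient dimension conditions for $\chi^2$ approximations were obtained by He, Meng, Zeng and Xu (2021), for likelihood ratio tests on multivariate means and covariances. We know of no such result for the present test.

Our main result is the expansion
$$\LM_{n,\ell}=2\ell+2\sqrt\ell\,\zeta_n-\{R_\eta^2+o_P(1)\}\frac{\ell^2}{2n},\qquad \zeta_n\tod\mathcal N(0,1),$$
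where $R^2_\eta>0$ is the squared multiple correlation of $\eta_t^2$ with $v_t$. It holds for every diverging $\ell=o(n/\log^2n)$, under the conditions that FWZ impose on the model for fixed $\ell$. A term of this form is suggested, for circular Gaussian autoregressions, by the approximations of Daniels (1956).

Section~\ref{s1} gives the assumptions and the properties of the residuals. Section~\ref{s2} defines the statistic and treats fixed $\ell$. There we show that the covariance matrix used by FWZ is too large by a matrix of rank one, so that their test is conservative. Section~\ref{s3} contains the main theorem, and Section~\ref{s4} studies power. Two moment computations are deferred to the appendices.

\section{AS-Log-GARCH model and its residuals}\label{s1}

Let $\theta$ collect $\omega$ and the $\omega_{i-}$, $\alpha_{i\pm}$, $\beta_j$, with true value $\theta_0$. Let $B$ be the lag operator and $\B_\theta(z)=1-\sum_j\beta_jz^j$. Denote by $h_t(\theta)$ the value of $\log\sigma_t^2$ computed from the infinite past of the returns by (\ref{model}) with all $\gamma_k=0$. Denote by $\widetilde h_t(\theta)$ the value computed from the sample, with initial values depending neither on $\theta$ nor on $n$. Put $g_t=\nabla h_t(\theta_0)$. Under $H_0$ we observe $\epsilon_1,\dots,\epsilon_n$ from the stationary solution, and we assume the following.
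\begin{itemize}
\item[\bf B1:] $\theta_0$ is interior to a compact set $\Theta$, and $\B_\theta(z)\ne0$ for $|z|\le1$ and $\theta\in\Theta$.
\item[\bf B2:] $\kappa_4=E\eta_0^4<\infty$, and $\log\eta_0^2$ has moments of all orders. Each open half-line $(0,\infty)$, $(-\infty,0)$ contains at least three points of the support of $\eta_0$.
\item[\bf B3:] At $\theta_0$, $\sum_i\max(|\alpha_{i+}+\beta_i|,|\alpha_{i-}+\beta_i|)<1$, missing coefficients being zero.
\item[\bf B4:] $J=Eg_tg_t'$ is non-singular, and $\widehat\theta_n\in\Theta$ is an estimator with $\delta:=\widehat\theta_n-\theta_0=O_P(n^{-1/2})$.
\end{itemize}
Assumptions {\bf A1}--{\bf A8} of FWZ imply {\bf B1}--{\bf B3}; in particular, {\bf B3} is the spectral radius condition in their {\bf A7}. Their Theorem 2.1 states that $J$ is then positive definite and that the Gaussian quasi-maximum likelihood estimator (QMLE) satisfies $\sqrt n\,\delta\tod\mathcal N(0,(\kappa_4-1)J^{-1})$. This gives {\bf B4}.

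We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_m$ for the Euclidean, spectral and $L^m$ norms, and $\F_t=\sigma(\eta_j,\,j\le t)$. The constants $K>0$ and $\rho\in(0,1)$, and the variables $\Lambda_n=O_P(1)$, are generic. With $\varsigma^2=\kappa_4-1$, $\mu=Ev_t$ and $C=\Var v_t$, which is non-singular by {\bf B2}, let
$$u_t=(\eta_t^2-1)/\varsigma,\qquad w_t=C^{-1/2}(v_t-\mu),\qquad \phi_t=\B_{\theta_0}^{-1}(B)v_t,\qquad R_\eta^2=|Eu_tw_t|^2.$$
We have $R_\eta^2>0$ because $\Cov(\eta_t^2,|\eta_t|)>0$. For Gaussian noise, $R_\eta^2=1/(\pi-2)$.

The residuals are $\widehat\eta_t=\epsilon_t\exp\{-\widetilde h_t(\widehat\theta_n)/2\}$ for $t\ge1$, and $\widehat\eta_t=0$ for $t\le0$. Define $\widehat u_t$, $\widehat v_t$, $\widehat\phi_t$ by substituting $(\widehat\eta_t,\widehat\theta_n)$ for $(\eta_t,\theta_0)$, and let $\widehat g_t=\nabla\widetilde h_t(\widehat\theta_n)$. The constant is a linear combination of the components of $g_t$, and nearly so for $\widehat g_t$:
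\begin{equation}\label{const}
\B_{\theta_0}(1)\,\partial_\omega h_t(\theta_0)=1,\qquad \iota_t:=\B_{\widehat\theta_n}(1)\,\partial_\omega\widetilde h_t(\widehat\theta_n)=1+O(\rho^t).
\end{equation}

\begin{lem}\label{basic}
Assume $H_0$ and {\bf B1}--{\bf B4}.

(a) $g_t$ has moments of all orders, and $\|g_t-E(g_t\mid\eta_{t-1},\dots,\eta_{t-m})\|_4\le K\rho^m$.

(b) For $\xi\in\{u,v,\phi,g\}$ and $1\le t\le n$,
$$\widehat\xi_t=\xi_t+\dot\xi_t\delta+r_t^\xi,\qquad |r_t^\xi|\le\Lambda_n\bar r_t,\qquad \|\bar r_t\|_2\le K(n^{-1}+\rho^t).$$
Here $\bar r_t$ and $\dot\xi_t$ are $\F_t$-measurable, and $(\dot\xi_t)$ is stationary, ergodic and square integrable. Moreover $\dot g_t$ is $\F_{t-1}$-measurable, $\dot u_t=-(u_t+1/\varsigma)g_t'$ and $\dot v_t=-v_tg_t'/2$. In particular, $\sum_{t\le n}|\widehat\xi_t-\xi_t|^2$ and $\sum_{t\le n}|r^\xi_t|$ are $O_P(1)$.

(c) If $a'g_t=\sum_{k\ge1}c_k'w_{t-k}$ a.s., with $\sum|c_k|^2<\infty$, then $a=0$ and all $c_k=0$.
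\end{lem}

\pf (a) Substitute $\log\epsilon_t^2=\log\sigma_t^2+\log\eta_t^2$ in (\ref{model}) and iterate. By {\bf B3},
$\log\sigma_t^2=\sum_{m\ge0}\pi_{t,m}\,\omega^*_{t-m}$. Here $|\pi_{t,m}|\le K\rho^m$, $\pi_{t,m}$ is a function of $\eta_{t-1},\dots,\eta_{t-m}$, and $\omega^*_t$ is a function of $\eta_{t-1},\dots,\eta_{t-q}$ with all moments. Hence the variables $1_{\{\pm\eta_t>0\}}\log\epsilon_t^2$ have all moments, and can be approximated in $L^4$ at a geometric rate by functions of the latest innovations. By {\bf B1}, for every $a$,
\begin{equation}\label{ag}
a'g_t=a_0+\sum_{k\ge1}\left\{o_k1_{\{\eta_{t-k}<0\}}+(a_{k+}1_{\{\eta_{t-k}>0\}}+a_{k-}1_{\{\eta_{t-k}<0\}})\log\epsilon_{t-k}^2\right\}
\end{equation}
with geometrically decreasing coefficients. This proves (a).

(b) The first three derivatives of $h_t(\theta)$ have expansions like (\ref{ag}). They are thus bounded on $\Theta$ by a stationary $\F_{t-1}$-measurable variable $H_t\ge1$ with all moments. For $t>q$, $\widetilde h_t(\theta)-h_t(\theta)$ is annihilated by $\B_\theta(B)$, so this difference and its gradient are bounded by $\Lambda_n\rho^t$. The case $\xi=g$ follows. Next, $d_t=\widetilde h_t(\widehat\theta_n)-h_t(\theta_0)$ satisfies
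$$|d_t|\le\Lambda_n(n^{-1/2}H_t+\rho^t),\qquad |d_t-g_t'\delta|\le\Lambda_n(n^{-1}H_t+\rho^t),$$
and so $\max_{t\le n}|d_t|=O_P(1)$. Expanding $\widehat\eta_t=\eta_te^{-d_t/2}$ gives the cases $\xi=u,v$, with $\bar r_t=(1+\eta_t^2)(H_t^2/n+\rho^t)$. The case $\xi=\phi$ follows, since the $j$-th coefficient of $\B_\theta^{-1}$ and its first two derivatives are $O(\rho^j)$ uniformly on $\Theta$.

(c) We use the root-counting argument of FWZ. Suppose that $k$ is the first index with $(o_k,a_{k+},a_{k-},c_k')\ne0$. Given $\F_{t-k-1}$, the assumed identity takes the form $b_1\log x^2+b_2x+b_3=0$ in $x=\eta_{t-k}$, on each half-line. A non-trivial equation of this form has at most two roots on a half-line. By {\bf B2}, $a_{k\pm}=0$ and $c_k=0$, and then $o_k=0$, a contradiction. Thus all $c_k$ vanish, and $a=0$ by {\bf B4}. \fin

\section{Test of AS-Log-GARCH with a fixed number of lags}\label{s2}

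Under $H_0$, the derivative of the log-volatility with respect to $(\gamma_1',\dots,\gamma_\ell')'$ is $\nu_t=(\phi_{t-1}',\dots,\phi_{t-\ell}')'$. Let $\widehat\nu_t$ be its residual version. We use the $N=n-\ell$ dates for which all lags are observed; from now on, sums over $t$ and rows of matrices are indexed by $\ell<t\le n$ unless stated otherwise. Let $\widehat u$, $\widehat G$, $\widehat V$ have rows $\widehat u_t$, $\widehat g_t'$, $\widehat\nu_t'$, and let $\mathsf P_A$ be the orthogonal projection on the columns of $A$. The statistic is
\begin{equation}\label{LM}
\LM_{n,\ell}=\frac{\widehat u'\big(\mathsf P_{[\widehat G,\widehat V]}-\mathsf P_{\widehat G}\big)\widehat u}{|\widehat u|^2/N}.
\end{equation}
The unknown $\varsigma$ cancels. This is the usual auxiliary regression form of the LM statistic (see Engle, 1982), with the nuisance score projected out as in Neyman's $C(\alpha)$ test. The numerator does not change if $\widehat u$ is replaced by $u^*=\widehat u+\widehat G\delta/\varsigma$. By Lemma~\ref{basic}(b),
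\begin{equation}\label{ustar}
u_t^*=u_t-u_tg_t'\delta+r_t^u+(\widehat g_t-g_t)'\delta/\varsigma,\qquad |u^*-u|=O_P(1),\qquad |\widehat u|^2=|u|^2+O_P(\sqrt n).
\end{equation}

Let $\bar\nu=E\nu_t$, $\Omega=E\nu_tg_t'$ and $\Sigma=E\nu_t\nu_t'-\Omega J^{-1}\Omega'$. FWZ use the score $S_n=n^{-1/2}\sum_{t=1}^n(1-\widehat\eta_t^2)\widehat\nu_t$ at the QMLE. Their statistic is $\LM_n^\gamma=(\widehat\kappa_4-1)^{-1}S_n'\widehat{\mathcal I}^{-1}S_n$, where $\widehat\kappa_4$ and $\widehat{\mathcal I}$ are the empirical versions of $\kappa_4$ and of
$$\mathcal I=\Var\nu_t+\Omega J^{-1}\Omega'-\Cov(\nu_t,g_t)J^{-1}\Omega'-\Omega J^{-1}\Cov(g_t,\nu_t).$$

\begin{prop}[{\bf Null distribution for fixed $\ell$}]\label{fixed}
Assume $H_0$ and {\bf B1}--{\bf B4}, and fix $\ell$. Then $\LM_{n,\ell}\tod\chi^2_{2\ell}$. If $\widehat\theta_n$ is the QMLE, then $\LM_{n,\ell}=\varsigma^{-2}S_n'\Sigma^{-1}S_n+o_P(1)$, whereas
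$$\LM_n^\gamma\tod\chi^2_{2\ell-1}+\frac{\chi_1^2}{1+\bar\nu'\Sigma^{-1}\bar\nu},$$
with independent $\chi^2$ variables and $\bar\nu\ne0$.
\end{prop}

Thus the $\chi^2_{2\ell}$ limit stated in Theorem 3.1 of FWZ requires $\Sigma$ in place of $\mathcal I$, and (\ref{LM}) makes this correction. Their simulations point the same way: for $n=4000$ and $\ell=1$, they report rejection rates of $2.8\%$ and $4.9\%$ at nominal levels $5\%$ and $10\%$.

\medskip
\pf Let $W_t=(g_t',\nu_t')'$. If $a'g_t+b'\nu_t=0$ a.s., then (\ref{const}) and Lemma~\ref{basic}(c) give $b'(\nu_t-\bar\nu)=0$. Hence $b=0$, and then $a=0$. So $EW_tW_t'$ is non-singular. By Lemma~\ref{basic}(b), it is the limit of $N^{-1}\sum\widehat W_t\widehat W_t'$.

Now expand $\sum\widehat W_tu_t^*-\sum W_tu_t$. The terms linear in $\delta$ are $\sum u_t(\dot W_t-W_tg_t')\delta$, which is $o_P(\sqrt n)$ by the ergodic theorem. The other terms are $O_P(1)$ by the Cauchy--Schwarz inequality. The martingale central limit theorem gives $N^{-1/2}\sum\widehat W_tu_t^*\tod\mathcal N(0,EW_tW_t')$. Therefore
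$$N^{-1/2}\widehat V'(I-\mathsf P_{\widehat G})\widehat u\tod\mathcal N(0,\Sigma),\qquad N^{-1}\widehat V'(I-\mathsf P_{\widehat G})\widehat V=\Sigma+o_P(1),$$
which proves the first claim.

For the QMLE, the first-order condition gives $\widehat G'\widehat u=O_P(1)$. The first vector in the last display is then $-S_n/\varsigma+o_P(1)$. By (\ref{const}), $e'g_t=1$ for some vector $e$. Thus $Je=Eg_t$ and $\Omega J^{-1}Eg_t=\Omega e=\bar\nu$. It follows that
$$\mathcal I=E\nu_t\nu_t'-\bar\nu\bar\nu'+\Omega J^{-1}\Omega'-2(\Omega J^{-1}\Omega'-\bar\nu\bar\nu')=\Sigma+\bar\nu\bar\nu'.$$
The eigenvalues of $\mathcal I^{-1}\Sigma$ are $1$, with multiplicity $2\ell-1$, and $(1+\bar\nu'\Sigma^{-1}\bar\nu)^{-1}$. Each block of $\bar\nu$ equals $\mu/\B_{\theta_0}(1)\ne0$. \fin

\section{Test of AS-Log-GARCH with many lags}\label{s3}

\begin{theo}[{\bf Exact range of the $\chi^2$ approximation under $H_0$}]\label{main}
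Assume $H_0$ and {\bf B1}--{\bf B4}.

(a) For integers $1\le\bar\ell_n<n$,
$$\max_{1\le\ell\le\bar\ell_n}\ \sup_x\big|P(\LM_{n,\ell}\le x)-P(\chi^2_{2\ell}\le x)\big|\to0\quad\Longleftrightarrow\quad\bar\ell_n=o(n^{2/3}).$$

(b) If $\ell\to\infty$ and $\ell=o(n/\log^2n)$, then
$$\LM_{n,\ell}=2\ell+2\sqrt\ell\,\zeta_n-\{R_\eta^2+o_P(1)\}\frac{\ell^2}{2n},\qquad\zeta_n\tod\mathcal N(0,1).$$
\end{theo}

Consider the test that rejects when $\LM_{n,\ell}$ exceeds the quantile $\chi^2_{2\ell}(1-\alpha)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. If $\ell^{3/2}/n\to c\in[0,\infty]$ in (b), the size of the test tends to
$$\Phi(-z_{1-\alpha}-cR_\eta^2/4).$$
This is less than $\alpha$ for every noise distribution when $c>0$, and is zero when $c=\infty$. Let $\widehat R^2$ be the coefficient of determination of $\widehat\eta_t^2$ on $(1,\widehat v_t')$, which is consistent by Lemma~\ref{basic}(b). By (b), the statistic $\LM_{n,\ell}+\widehat R^2\ell^2/(2n)$ has the $\chi^2_{2\ell}$ approximation for $\ell=O(n^{2/3})$.

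\medskip
\pf We first deduce (a) from (b). Any sequence $\ell=o(n^{2/3})$ has a subsequence that is constant or diverges. In the first case Proposition~\ref{fixed} applies. In the second, $\ell^2/n=o(\sqrt\ell)$, so $\LM_{n,\ell}$ and $\chi^2_{2\ell}$ have the same normal limit after standardization. P\'olya's theorem gives sufficiency. If $\bar\ell_n\ge cn^{2/3}$ along a subsequence, with $c>0$, take $\ell=\lfloor cn^{2/3}\rfloor$. The two normal limits then have different means.

We turn to (b). Set
$$L=\ell-p,\qquad x_t=(w_{t-1}',\dots,w_{t-L}')',\qquad\lambda=L^2/N,\qquad a_n=\sqrt L+\lambda.$$
Let $X$ have rows $x_t'$. Let $\widehat X$ be obtained by replacing the block $w_{t-k}$ of $x_t$ by
$$\widehat w_{t,k}=C^{-1/2}\{\widehat v_{t-k}-\iota_t(\mu+E(\dot v_0)\delta)\}.$$
Define
$$s=N^{-1/2}X'u,\qquad\Gamma=X'X/N,\qquad\widehat s=N^{-1/2}\widehat X'u^*,\qquad\widehat\Gamma=\widehat X'\widehat X/N.$$
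The proof has five steps:
\begin{align*}
i)\quad&\|\Gamma-I\|=o_P(1);\\
ii)\quad&\zeta_n^0:=(|s|^2-2L|u|^2/N)/(2\sqrt L)\tod\mathcal N(0,1);\\
iii)\quad&s'\Gamma^{-1}s=|s|^2-R_\eta^2\lambda/2+o_P(a_n);\\
iv)\quad&\widehat s\,'\widehat\Gamma^{-1}\widehat s=s'\Gamma^{-1}s+o_P(a_n);\\
v)\quad&\mbox{the numerator of (\ref{LM}) equals }\widehat s\,'\widehat\Gamma^{-1}\widehat s+o_P(a_n).
\end{align*}
Together with (\ref{ustar}), they give $\LM_{n,\ell}=2L+2\sqrt L\,\zeta_n^0-R_\eta^2\lambda/2+o_P(a_n)$. This is (b), with $\zeta_n=\zeta_n^0+o_P(1)$.

We use two tools. First, $E|s|^2=2L$ and $N^{-1/3}\le a_n/L\to0$. Given {\it i)}, we therefore have:
\begin{itemize}
\item[(S)] Changing $s$ by $o_P(1)$ and $\Gamma$ by $o_P(a_n/L)$, in norm, changes $|s|^2$ and $s'\Gamma^{-1}s$ by $o_P(a_n)$.
\end{itemize}
Second, martingale differences in $\mathbb R^M$ satisfy $E|\sum\xi_t|_a^2\le(a-1)\sum E|\xi_t|_a^2$ for the $\ell^a$ norm, $a\ge2$ (see Pinelis, 1994). Taking $a=2\log M$ gives Nemirovski's inequality for the maximum norm. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$ is at most twice its maximum over $8n$ equally spaced points. Hence, if the $f_t$ are martingale differences with values in such polynomials, with matrix coefficients of fixed size,
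\begin{equation}\label{nem}
E\sup_\varphi\Big\|\sum_tf_t(\varphi)\Big\|^2\le K\log n\sum_tE\sup_\varphi\|f_t(\varphi)\|^2.
\end{equation}
For $y_1,\dots,y_n\in\mathbb R^2$, let $\T(y)$ be the matrix with rows $(y_{t-1}',\dots,y_{t-L}')$. It is a submatrix of a convolution operator, so
\begin{equation}\label{toep}
\|\T(y)\|\le\sup_\varphi\Big|\sum_{t=1}^ny_te^{it\varphi}\Big|\le\sum_{t=1}^n|y_t|.
\end{equation}

\medskip\noindent{\it Step i).} Let $w_t^0=w_t1_{\{p<t<n\}}$, and let $X_0$ have rows $(w_{t-1}^{0\prime},\dots,w_{t-L}^{0\prime})$ for all $t\in\mathbb Z$. It consists of $X$ and two corner matrices, each generated by at most $L$ consecutive $w_t$. By (\ref{nem}) and the convolution bound, $\|X_0'X_0-X'X\|=O_P(L\log n)$. The matrix $X_0'X_0$ is block Toeplitz, with diagonal blocks $NI_2+o_P(n)$. The norm of its off-diagonal part is at most
$$2\sup_\varphi\Big\|\sum_{t\in\mathbb Z}w_t^0\sum_{k=1}^{L-1}w_{t-k}^{0\prime}e^{ik\varphi}\Big\|.$$
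Apply (\ref{nem}) to the outer sum and then to the inner sum, which is independent of $w_t^0$. The second moment of this bound is $O(nL\log^2n)=o(n^2)$.

\medskip\noindent{\it Step ii).} Let $M_t=\sum_{\ell<j\le t}u_jx_j$. We first show that
\begin{equation}\label{Mt}
\max_{t\le n}E\big||M_t|^2-E|M_t|^2\big|=o(NL).
\end{equation}
The vector $M_t$ is bilinear in the centered functions $u$, $w$ of the noise, and $E|M_t|^2\le NL\|u_0\|_2^2\|w_0\|_2^2$. By $L^2$ approximation we may take these functions bounded. Write $|M_t|^2=\sum_{k,a,b}u_au_bw_{a-k}'w_{b-k}$. Two terms, with lags $k$ and $k'$, are correlated only if they share a date and none of their eight dates occurs just once. Then either their four pairs $\{a,a-k\},\dots$ form a connected set, or these pairs coincide two by two and $k=k'$. These cases number $O(NL^2)$ and $O(N^2L)$. Thus $\Var|M_t|^2=o(N^2L^2)$, and (\ref{Mt}) follows.

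Now decompose
$$2\sqrt L\,\zeta_n^0=\frac1N\sum_tu_t^2(|x_t|^2-2L)+\frac2N\sum_tu_tx_t'(M_{t-1}-M_{t-L-1})+\frac2N\sum_tu_tx_t'M_{t-L-1}.$$
For the first term, $N^{-1}\sum(|x_t|^2-2L)=O_P(L/\sqrt n)$. Moreover, $(u_t^2-1)(|x_t|^2-2L)/\sqrt L$ is a martingale difference array. It is uniformly integrable, since its two factors are independent and the second is bounded in $L^2$. Its average therefore tends to zero, and the first term is $o_P(\sqrt L)$.

The second term is $2N^{-1}\sum u_tu_{t-j}w_{t-k}'w_{t-j-k}$, summed over $t$ and $1\le j,k\le L$ with $t-j>\ell$. A summand with $j\ne k$ involves four distinct dates and is correlated with at most one other such summand. These summands contribute $O_P(L/\sqrt N)$. For $j=k$, note that $\max_{1\le t\le n}|\eta_t|\le n^{1/4}$ with probability tending to one. We may thus replace $u_{t-j}w_{t-j}$ by $u_{t-j}w_{t-j}1_{\{|\eta_{t-j}|\le n^{1/4}\}}$, whose second moment is $O(\sqrt n)$. The resulting summands are orthogonal, because the factors at their latest and earliest dates are centered. They contribute $O_P(\sqrt L\,n^{-1/4})$. So the second term is $o_P(\sqrt L)$.

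For the third term, put
$$q_t=(x_t'M_{t-L-1})^2/(NL),\qquad m_t=|M_{t-L-1}|^2/(NL).$$
Since $x_t$ is independent of $\F_{t-L-1}$, we have $E(q_t\mid\F_{t-L-1})=m_t$ and $E(q_t^2\mid\F_{t-L-1})\le Km_t^2$. By (\ref{Mt}) and $E|M_t|^2=2L(t-\ell)^+$, the array $(m_t)$ is uniformly integrable and $N^{-1}\sum m_t\to1$ in $L^1$. The bound $Eq_t1_{\{q_t>b\}}\le Em_t1_{\{m_t>a\}}+Ka^2/b$ shows that $(q_t)$ is uniformly integrable too. Truncate $q_t$ at a fixed level and center it given $\F_{t-L-1}$. The resulting variables are uncorrelated at distances exceeding $L=o(N)$. Letting the level grow gives $N^{-1}\sum(q_t-m_t)\to0$ in $L^1$.

The conditional variances of the martingale differences $u_tx_t'M_{t-L-1}/(N\sqrt L)$ therefore sum to $1+o_P(1)$. Lindeberg's condition holds because $(u_t^2q_t)$ is uniformly integrable. The martingale central limit theorem gives {\it ii)}.

\medskip\noindent{\it Step iii).} Since $\kappa_4<\infty$, we can choose $\tau=\tau_n\to\infty$ such that
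$$\tau=o(n^{1/4}),\qquad n\tau^{-4}E\eta_0^41_{\{|\eta_0|>\tau\}}\to0.$$
Let $\bar u_t$ and $\bar w_t$ be the centered versions of $u_t1_{\{|\eta_t|\le\tau\}}$ and $w_t1_{\{|\eta_t|\le\tau\}}$, and build $\bar s$ and $\bar\Gamma$ from them. With probability tending to one, $\bar u_t-u_t$ and $\bar w_t-w_t$ are constants of order $o(n^{-1/2})$ for $1\le t\le n$. As $|\sum x_t|=O_P(\sqrt{NL})$, we get $|\bar s-s|=o_P(1)$ and $\|\bar\Gamma-\Gamma\|=o_P(L/N)$.

Let $D$ be $\bar\Gamma$ with its diagonal $2\times2$ blocks set to zero. By Kolmogorov's inequality, the diagonal blocks of $\Gamma-I$ are uniformly $O_P(n^{-1/2})$. Hence $\|\Gamma-I-D\|=o_P(a_n/L)$ and $\|D\|=o_P(1)$. By (S) and the identity $(I+D)^{-1}=I-D+D^2-D^3(I+D)^{-1}$,
$$s'\Gamma^{-1}s=|s|^2-T_1+\{1+o_P(1)\}T_2+o_P(a_n),\qquad T_i=\bar s'D^i\bar s.$$
Step {\it iii)} follows from the next lemma, proved in Appendix~\ref{appA}.

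\begin{lem}\label{graph}
$T_1=(4+R_\eta^2)\lambda+o_P(a_n)$ and $T_2=(4+R_\eta^2/2)\lambda+o_P(a_n)$.
\end{lem}

\noindent{\it Step iv).} Let $Y_t=C^{-1/2}(\dot v_t-E\dot v_t)$. By (\ref{const}) and Lemma~\ref{basic}(b),
\begin{equation}\label{Xhat}
\widehat X-X=\T(Y\delta)+\T(C^{-1/2}r^v)+O_P(\sqrt L\rho^\ell).
\end{equation}
Write $Y_t=\sum_{j\ge0}\{E(Y_t\mid\F_{t-j})-E(Y_t\mid\F_{t-j-1})\}$. For each $j$ the summands are martingale differences in $t$, with $L^2$ norm $O(\rho^j)$ by Lemma~\ref{basic}(a). Then (\ref{nem}) and (\ref{toep}) give
\begin{equation}\label{Xop}
\|\widehat X-X\|=O_P(\sqrt{\log n}),\qquad\|\widehat\Gamma-\Gamma\|=O_P\big(\sqrt{(\log n)/n}\big)=o_P(a_n/L).
\end{equation}
Next,
$$\sqrt N(\widehat s-s)=(\widehat X-X)'u+X'(u^*-u)+(\widehat X-X)'(u^*-u).$$
We bound the three terms in turn. Each $\sum_tY_{t-k}u_t$ is a martingale of variance $O(N)$, so $|\T(Y\delta)'u|=O_P(\sqrt L)$. Each $\sum_t\bar r_{t-k}|u_t|$ is bounded in $L^2$, so $|\T(C^{-1/2}r^v)'u|=O_P(\sqrt L)$. By (\ref{Xhat}), the first term is $o_P(\sqrt N)$. In the second term, $|\sum x_tu_tg_t'\delta|=O_P(\sqrt L)$ by the martingale property. The remaining part of $u^*-u$ in (\ref{ustar}) has norm $O_P(n^{-1/2}+\rho^\ell)$, while $\|X\|=O_P(\sqrt N)$. The third term is $O_P(\sqrt{\log n})$. Thus $|\widehat s-s|=o_P(1)$, and (S) gives {\it iv)}.

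\medskip\noindent{\it Step v).} Let $\Pi_k=Eg_tw_{t-k}'$, which is $O(\rho^k)$ by Lemma~\ref{basic}(a). Put
$$z_t=\Big(\big(g_t-\textstyle\sum_{k\le L}\Pi_kw_{t-k}\big)',\ \phi_{t-L-1}',\dots,\phi_{t-\ell}'\Big)'.$$
This vector has fixed dimension, and $Ez_tx_t'=0$. Define $\widehat z_t$ in the same way from $\widehat g_t$, $\widehat w_{t,k}$ and $\widehat\phi_t$. Let $Z$ and $\widehat Z$ be the corresponding matrices. The columns of $\widehat X-X$ are uniformly $O_P(1)$ in norm, so $\|\widehat Z-Z\|=O_P(1)$.

For $k\le L$ we have $\widehat v_{t-k}=\widehat\phi_{t-k}-\sum_j\widehat\beta_j\widehat\phi_{t-k-j}$, a triangular change of regressors. Also $(\iota_t)$ lies in the column space of $\widehat G$. Hence $[\widehat G,\widehat V]$ and $[\widehat X,\widehat Z]$ have the same column space. Since $\widehat G'u^*=O_P(\sqrt N)$ and $\widehat G'\widehat G/N\to J$, we have $u^{*\prime}\mathsf P_{\widehat G}u^*=O_P(1)$. The numerator of (\ref{LM}) is therefore
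\begin{equation}\label{split}
\widehat s\,'\widehat\Gamma^{-1}\widehat s+y'\Xi^{-1}y+O_P(1),
\end{equation}
where $y=N^{-1/2}\widehat Z'(I-\mathsf P_{\widehat X})u^*$ and $\Xi=N^{-1}\widehat Z'(I-\mathsf P_{\widehat X})\widehat Z$, provided $\Xi$ is invertible. We need the following lemma, proved in Appendix~\ref{appB}.

\begin{lem}\label{nuis}
Let $A=N^{-1/2}X'Z$. Then $\|A\|=O_P(\sqrt L)$, $A's=o_P(L)$ and $Z'Z/N=Ez_tz_t'+o_P(1)$.
\end{lem}

By (\ref{Xop}), $\widehat X'Z/N=N^{-1/2}A+O_P(\sqrt{(\log n)/n})=o_P(1)$. Thus $\Xi=Ez_tz_t'+o_P(1)$. By Lemma~\ref{basic}(a), the covariance between the first block of $z_t$ and the others tends to zero. So $Ez_tz_t'$ converges to the matrix of the quadratic form
$$(a,b)\mapsto E\Big\{a'\Big(g_t-\sum_{k\ge1}\Pi_kw_{t-k}\Big)+b'EF\Big\}^2+b'(\Var F)b,\qquad F=(\phi_{-1}',\dots,\phi_{-p}')'.$$
If this form vanishes, then $b=0$ because $\Var F$ is non-singular, and $a=0$ by Lemma~\ref{basic}(c). Hence $\|\Xi^{-1}\|=O_P(1)$.

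Replacing $\widehat Z$ by $Z$ changes $y$ by $O_P(1)$, and $N^{-1/2}Z'u^*=O_P(1)$. Since $|\widehat\Gamma^{-1}\widehat s-s|=o_P(\sqrt L)$,
$$y=O_P(1)-N^{-1}Z'\widehat X\widehat\Gamma^{-1}\widehat s=O_P(1)-N^{-1/2}A's+o_P(\sqrt\lambda)=O_P(1)+o_P(\sqrt\lambda).$$
Thus $y'\Xi^{-1}y=o_P(a_n)$ in (\ref{split}), which proves {\it v)}. \fin

\section{Local power against EGARCH terms}\label{s4}

We keep the notation of the last proof. For $b=(b_1',\dots,b_L')'\in\mathbb R^{2L}$, let $P_b$ be the law of $(\epsilon_t)_{t\le n}$ when the process follows the stationary null model up to time $0$ and
$$\log\sigma_t^2=h_t(\theta_0)+\Delta_t,\qquad\Delta_t=b'x_t\quad(t\ge1).$$
For $t>p$ this is Model (\ref{model}), with $\sum_k\gamma_kz^k=\B_{\theta_0}(z)\sum_kC^{-1/2}b_kz^k$ and intercept $\omega_0-\sum_k\gamma_k'\mu$. The null law is $P_0$. Following Wald (1943), we average the power over alternatives. For $c>0$ we use the weight
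$$\pi_n=\mathcal N\Big(0,\frac{2c}{N\sqrt L}I_{2L}\Big),$$
which treats all directions equally and concentrates on $|b|^2\approx4c\sqrt\ell/n$. Such mixtures are classical in Gaussian sequence models; see Ingster and Suslina (2003).

\begin{theo}[{\bf Optimal average power of the LM test}]\label{power}
Let $\eta_t\sim\mathcal N(0,1)$, and let {\bf B1}--{\bf B4} hold under $P_0$. If $\ell\to\infty$ and $\ell=o(n^{2/3})$, then
$$\int P_b\{\LM_{n,\ell}>\chi^2_{2\ell}(1-\alpha)\}\,d\pi_n(b)\to\Phi(c-z_{1-\alpha}).$$
Every sequence of tests $\psi_n$ with $\limsup E_0\psi_n\le\alpha$ satisfies $\limsup\int E_b\psi_n\,d\pi_n(b)\le\Phi(c-z_{1-\alpha})$, even if it uses the value of $\theta_0$.
\end{theo}

\pf Let $Q$ be the joint law of $b\sim\pi_n$ and the data. Under $Q$, $(\eta_t)$ is iid and independent of $b$. Put
$$\varkappa=L^{1/4}N^{-1/2},\qquad\vartheta=\sqrt{N/2}\;b\sim\mathcal N(0,cL^{-1/2}I).$$
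The condition on $\ell$ means that $N\varkappa^3=\sqrt L\varkappa\to0$. Conditioning on $x_t$ shows that, for each $m$, $\|\Delta_t\|_m=O(\varkappa)$ and $Ee^{m|\Delta_t|}=O(1)$ as $n\to\infty$.

A superscript $e$ marks quantities built from $e_t=\epsilon_t\exp\{-h_t(\theta_0)/2\}=\eta_t\exp(\Delta_t/2)$ in place of $\eta_t$. Then
\begin{equation}\label{alt}
u_t^e=u_t+\Delta_t/\sqrt2+u_t\Delta_t+r_{1t},\qquad w_t^e=w_t+\tfrac12(w_t+C^{-1/2}\mu)\Delta_t+r_{2t},
\end{equation}
with $\|r_{it}\|_m=O(\varkappa^2)$. We claim that
\begin{equation}\label{claims}
\log\frac{dP_b}{dP_0}=\vartheta's^e-\frac{|\vartheta|^2}2+o_Q(1),\qquad |s^e-s-\Gamma\vartheta|=o_Q(1).
\end{equation}

For the first claim, the conditional Gaussian densities give
$$\log\frac{dP_b}{dP_0}=\frac12\sum_{t=1}^n\{\eta_t^2(e^{\Delta_t}-1)-\Delta_t\}=\vartheta's+\frac12\vartheta'\Gamma\vartheta+o_Q(1).$$
Indeed, the first $\ell$ dates contribute $O_Q(\sqrt L\varkappa)$, the martingale $\sum u_t\Delta_t^2$ is $O_Q(\sqrt N\varkappa^2)$, and the cubic remainder is $O_Q(N\varkappa^3)$. Next consider
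$$\Delta_t^*:=b'(x_t^e-x_t)=\frac12\sum_kb_k'w_{t-k}\Delta_{t-k}+\frac12\sum_{j,k}(b_k'C^{-1/2}\mu)(b_j'w_{t-k-j})+\sum_kb_k'r_{2,t-k}.$$
The terms of the first sum are orthogonal. Two terms of the second are orthogonal unless they have the same set $\{j,k\}$. The third sum has $L^2$ norm $O(\sqrt L\varkappa^3)$. Hence $\|\Delta_t^*\|_2=O(\varkappa^2)$, and (\ref{alt}) yields
$$\vartheta's^e=2^{-1/2}\sum_tu_t^e(\Delta_t+\Delta_t^*)=\vartheta's+\vartheta'\Gamma\vartheta+O_Q(\sqrt N\varkappa^2+N\varkappa^3).$$
Given the noise, $\vartheta'(\Gamma-I)\vartheta$ has mean $cL^{-1/2}\operatorname{tr}(\Gamma-I)=O_Q(\sqrt{L/n})$ and variance at most $4c^2\|\Gamma-I\|^2$. It is thus $o_Q(1)$, and the first claim follows.

For the second claim, apply (\ref{nem}) and (\ref{toep}) to the martingale differences $w_t\Delta_t$. The matrix generated by $(\Delta_t)$ is a submatrix of the product of the convolution operators generated by $(b_k)$ and $(w_t)_{-L\le t\le n}$, and (\ref{nem}) applies to both. Bounding $\T(r_2)$ by its Frobenius norm, we obtain $\|X^e-X\|=O_Q(\sqrt N\varkappa\log n)$. By (\ref{alt}),
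$$\sqrt N(s^e-s-\Gamma\vartheta)=\sum_tu_t(x_t\Delta_t+x_t^e-x_t)+X'r_1+(X^e-X)'(u^e-u).$$
The first term is a martingale. After division by $\sqrt N$, the three terms are of orders $\sqrt L\varkappa$, $\sqrt N\varkappa^2$ and $\sqrt N\varkappa^2\log n$. All tend to zero, which proves (\ref{claims}).

Let $\zeta_n^e=(|s^e|^2-2L)/(2\sqrt L)$. By independence, $\vartheta'\Gamma s=O_Q(L^{1/4})$. Also $|\Gamma\vartheta|^2=2c\sqrt L\{1+o_Q(1)\}$, and $|u|^2/N=1+O_Q(n^{-1/2})$ for Gaussian noise. By Step {\it ii)} and (\ref{claims}), $\zeta_n^e$ converges in law to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(c,1)$ under $Q$. With $a=c/\sqrt L$,
$$\int e^{\vartheta's^e-|\vartheta|^2/2}d\pi_n=(1+a)^{-L}\exp\Big\{\frac{a|s^e|^2}{2(1+a)}\Big\}=\exp\Big\{\frac{c\,\zeta_n^e}{1+a}-\frac{c^2}2+o(1)\Big\}.$$
Restrict $Q$ to an event, of probability tending to one, on which the first remainder in (\ref{claims}) is bounded by a deterministic null sequence. A change of measure and integration over $b$ give, for all tests $\psi_n$ and all $M>0$,
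\begin{equation}\label{change}
E_Q\psi_n\le E_0\big[\psi_ne^{c\zeta_n^e-c^2/2}1_{\{|\zeta_n^e|\le M\}}\big]+Q(|\zeta_n^e|>M)+o(1).
\end{equation}
Thus $\int P_b\,d\pi_n$ is contiguous to $P_0$. The proof of Theorem~\ref{main} shows that $(\LM_{n,\ell}-2\ell)/(2\sqrt\ell)-\zeta_n^e\to0$ in $P_0$-probability. The same then holds under $Q$, which gives the limiting power.

Finally, use $\psi x\le k\psi+(x-k)^+$ in (\ref{change}), with $k=\exp(cz_{1-\alpha}-c^2/2)$. Letting $n$ and then $M$ tend to infinity gives, for $\zeta\sim\mathcal N(0,1)$,
$$\limsup E_Q\psi_n\le k\alpha+E(e^{c\zeta-c^2/2}-k)^+=\Phi(c-z_{1-\alpha}).$$
\fin

\section{Conclusion}

With the correct covariance matrix, the LM test of the AS-Log-GARCH model can be used with ordinary $\chi^2$ critical values for any $o(n^{2/3})$ lags. This range cannot be enlarged for any noise distribution satisfying our assumptions. Within it, for Gaussian noise and diverging $\ell$, no test has larger limiting average power against the perturbations of Section~\ref{s4}. The optimality statement concerns average power, not power in each direction. We have not treated the reverse problem, with EGARCH as the null model.

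\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Daniels, H.E. (1956). The approximate distribution of serial correlation coefficients. {\it Biometrika} 43, 169--185.
\item de Jong, R.M. and Bierens, H.J. (1994). On the limit behavior of a chi-square type test if the number of conditional moments tested approaches infinity. {\it Econometric Theory} 10, 70--90.
\item Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} 50, 987--1007.
\item Francq, C., Wintenberger, O. and Zako\"ian, J.-M. (2013). GARCH models without positivity constraints: exponential or log GARCH? {\it Journal of Econometrics} 177, 34--46.
\item Francq, C., Wintenberger, O. and Zako\"ian, J.-M. (2018). Goodness-of-fit tests for Log-GARCH and EGARCH models. {\it TEST} 27, 27--51. arXiv:1601.05560.
\item Gupta, A. and Seo, M.H. (2023). Robust inference on infinite and growing dimensional time-series regression. {\it Econometrica} 91. arXiv:1911.08637.
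\item He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. {\it Biometrika} 108, 741--748.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. {\it Econometrica} 64, 837--864.
\item Hong, Y. and White, H. (1995). Consistent specification testing via nonparametric series regression. {\it Econometrica} 63, 1133--1159.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Annals of Probability} 22, 1679--1706.
\item Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. {\it Transactions of the American Mathematical Society} 54, 426--482.
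\end{description}}

\appendix
\section{Proof of Lemma~\ref{graph}}\label{appA}

We count graphs, as in the moment method for random matrices. For $i=1,2$,
$$T_i=N^{-i-1}\sum\bar u_{t_0}\Big(\prod_{j=0}^i\bar w_{t_j-k_j}'\bar w_{t_{j+1}-k_j}\Big)\bar u_{t_{i+1}}.$$
The sum runs over dates $\ell<t_0,\dots,t_{i+1}\le n$ and lags $1\le k_0,\dots,k_i\le L$, consecutive lags being distinct. Put $k_{-1}=k_{i+1}=0$. To each term attach $i+2$ oriented edges, numbered $j=0,\dots,i+1$, with edge $j$ going from $t_j-k_{j-1}$ to $t_j-k_j$. Each endpoint carries one random factor. The increments $k_{j-1}-k_j$ are non-zero, sum to zero, and determine the lags.

A term of $ET_i^r$, $r=1,2$, consists of $r$ such copies. It has $m=r(i+2)$ edges and the normalization $N^{r-m}$. Identifying endpoints with equal dates gives a loopless multigraph, which we call its pattern. Let $\sv$ and $\sk$ be its numbers of vertices and components. There are finitely many patterns. The factors are centered, so only patterns with all degrees at least two contribute. For these, $\sv\le m$ and every component has at least two edges.

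\medskip\noindent{\it Number of terms.} Call a pattern balanced if, for each copy and each vertex, as many edges of the copy enter the vertex as leave it. The increments are differences of the dates of the vertices, so they lie in a space of dimension $\sv-\sk$. The requirement that they sum to zero in each copy is a further linear constraint unless the pattern is balanced. A term is determined by its increments and one date per component. A pattern therefore has
\begin{equation}\label{count}
O(N^{\sk}L^f)\ \mbox{ terms},\qquad f=\begin{cases}\sv-\sk&\mbox{if it is balanced},\\ \sv-\sk-1&\mbox{otherwise}.\end{cases}
\end{equation}

\noindent{\it Size of a term.} Give weight $2$ to each factor $\bar u$ and weight $1$ to each factor $\bar w$. The product of the norms of the factors at a vertex of weight $W\ge2$ has expectation $O(\tau^{(W-4)^+})$. If $\sv=m$, all degrees equal two and the expectation of a term is $O(1)$. The total weight is $2m+2r$. If $\sv<m$, we thus have $\sum(W-4)^+\le2(m-\sv+r-1)$, and the expectation of a term is
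\begin{equation}\label{size}
o\big(N^{(m-\sv+r-1)/2}\big).
\end{equation}
Put $y=\max(1,L/\sqrt N)$. Then $y\le\sqrt N$ and $y^2\le1+\lambda$.

\medskip\noindent{\it First moments.} Here $m\in\{3,4\}$. If $\sv<m$, then $\sk=1$ and $\sv\le3$. By (\ref{count}) and (\ref{size}), the contribution is $o(N^{(3-m)/2}y^{\sv-1})=o(a_n)$.

If $\sv=m$, the pattern is a union of disjoint cycles and $m-\sk\ge2$. Its contribution is $O(N^{1-m+\sk}L^f)$. This is $o(\lambda)$ unless the pattern is balanced and $m-\sk=2$. What remains is an oriented triangle for $T_1$, and two oriented $2$-cycles for $T_2$. In $T_2$, edges $0$ and $1$ cannot form such a cycle, since this would force $k_1=0$. The four remaining patterns are listed below, where $a,b,c,d$ are distinct dates and bars are omitted.
\begin{center}
\begin{tabular}{lllll}
\hline
&cycles&term&limiting mean&asymptotic count\\
\hline
$T_1$&$(0\,1\,2)$&$u_a^2|w_b|^2|w_c|^2$&$4$&$NL^2$\\
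$T_1$&$(0\,2\,1)$&$u_a(w_c'w_b)(w_a'w_c)u_b$&$R_\eta^2$&$NL^2$\\
$T_2$&$(0\,3)(1\,2)$&$u_a^2(w_b'w_c)^2|w_d|^2$&$4$&$N^2L^2$\\
$T_2$&$(0\,2)(1\,3)$&$u_a(w_c'w_b)(w_d'w_c)(w_a'w_d)u_b$&$R_\eta^2$&$N^2L^2/2$\\
\hline
\end{tabular}
\end{center}
The third row corresponds to $k_0=k_2$. The fourth corresponds to $k_1=k_0+k_2\le L$, which explains the factor $1/2$. Keeping the dates distinct and within the sample removes a vanishing proportion of the terms, because $L\to\infty$ and $L/N\to0$. Hence
$$ET_i=c_i\lambda+o(a_n),\qquad c_1=4+R_\eta^2,\quad c_2=4+R_\eta^2/2.$$

\noindent{\it Second moments.} Here $m\in\{6,8\}$. Suppose first that $\sv=m$. The contribution is $O(N^{2-m+\sk}L^f)$. In a balanced union of disjoint cycles, each cycle is consistently oriented and belongs to a single copy. The case $m=6$, $\sk=3$ is therefore not balanced, and contributes $O(\lambda)$. In all other cases $m-\sk\ge4$, and the contribution is $o(\lambda^2)$ unless the pattern is balanced and $m-\sk=4$. The two copies then share no date, and each has a pattern from the table. The expectations factorize, and these patterns contribute $\{c_i^2+o(1)\}\lambda^2$.

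Suppose now that $\sv<m$. Some component has at least three edges, so $\sk\le m/2-1$. With $e=\sv-\sk\le m-1-\sk$, (\ref{count}) and (\ref{size}) bound the contribution by $o(N^{(5-m+\sk-e)/2}L^f)$. There are three cases.
\begin{itemize}
\item If $m=8$, then $\sk\le3$ and the bound is $o(N^{(\sk-3)/2}y^{7-\sk})=o(y^4)$.
\item If $m=6$ and $\sk=1$, the bound is $o(y^e)=o(y^4)$.
\item If $m=6$ and $\sk=2$, the pattern is not balanced. Otherwise the copies would be two disjoint triangles, and $\sv=m$. Thus $f=e-1\le2$ and the bound is $o(y^2)$.
\end{itemize}
Since $1+\lambda=o(L)$, we obtain $ET_i^2=c_i^2\lambda^2+o(a_n^2)$. Therefore $E(T_i-c_i\lambda)^2=o(a_n^2)$. \fin

\section{Proof of Lemma~\ref{nuis}}\label{appB}

Expand $g_t$ in the successive differences of $E(g_t\mid\eta_{t-1},\dots,\eta_{t-m})$, and expand $\phi_t$ as a moving average. By Lemma~\ref{basic}(a), each coordinate of $z_t$ is a sum of a fixed number of series
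$$\sum_{m\ge0}c_m\,f_m(\eta_{t-i}:i\in\mathcal D_m),\qquad|c_m|\le K\rho^m,\quad\|f_m\|_4\le1.$$
Here $\mathcal D_m$ is a set of at most $m+1$ positive integers. The numbers $c_m$ and the sets $\mathcal D_m$ may depend on $n$, but the functions $f_m$ do not.

A function of $j$ innovations is independent of all but at most $j^2$ of its time shifts. Its average over $N$ dates thus has variance at most $j^2/N$ times its second moment. Applying this to products of two terms of the series, and summing, gives $Z'Z/N-Ez_tz_t'=O_P(N^{-1/2})$.

Now fix one term $F_t=f(\eta_{t-i}:i\in\mathcal D)$ and one coordinate of $w_t$, still denoted by $w_t$. Put
$$A_k=N^{-1/2}\sum_t(F_tw_{t-k}-EF_tw_{t-k}),\qquad s_k=N^{-1/2}\sum_tu_tw_{t-k}.$$
Centering each term is legitimate because $Ez_tx_t'=0$. The same variance bound gives
$$\|A_k\|_2\le(|\mathcal D|+1)\|f\|_4\|w_0\|_4,\qquad\mbox{while}\qquad\|s_k\|_2=\|u_0\|_2\|w_0\|_2.$$
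Summing over the series proves $\|A\|=O_P(\sqrt L)$.

These bounds, dominated convergence and approximation by bounded functions reduce the claim $A's=o_P(L)$ to the following: $E|\sum_{k\le L}A_ks_k|=o(L)$ when $f$ is bounded and $u$, $w$ are bounded centered functions of the noise. In that case $EA_ks_k=0$ unless two elements of $\mathcal D\cup\{k\}$ differ by $k$. This requires $k\in\mathcal D-\mathcal D$ or $2k\in\mathcal D$, so $\sum_kEA_ks_k=O(1)$. Moreover,
$$\Var\sum_kA_ks_k=\sum_{j,k}\big\{EA_jA_k\,Es_js_k+EA_js_k\,EA_ks_j+\operatorname{cum}(A_j,s_j,A_k,s_k)\big\}.$$
The $s_k$ are orthogonal, so the first terms sum to $O(L)$. The second terms sum to at most $\sum_{j,k}(EA_js_k)^2$, which is $O(L)$ by Bessel's inequality. A joint cumulant of four summands vanishes unless their sets of dates are linked by overlaps. For given $j$ and $k$ this leaves $O(N)$ quadruples, so each cumulant in the display is $O(1/N)$. The variance is thus $O(L+L^2/N)=o(L^2)$. \fin

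\end{document}
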